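\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\title{Asymptotic Stabilization of Families of Linear Systems\\ by Time-Varying Ensemble Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous families of continuous-time linear systems over a compact parameter set without isolated points, driven by finitely many parameter-independent inputs. Feedback through such inputs cannot create exponential stability. We determine how many inputs are needed to create asymptotic stability in the supremum norm. Let $d(\omega)$ be the number of independent modes of the family with eigenvalue $i\omega$. Some continuous complex input matrix with $m$ columns admits a stabilizing time-varying linear feedback if and only if the free motion is uniformly bounded, $d\le m$ everywhere, and $d<m$ almost everywhere. In that case a Baire generic input matrix admits one, with arbitrarily small gain. A constant feedback can stabilize only if the undamped frequencies form a null set. Stabilizable pairs are characterized for a single input and for real analytic families over an interval. Finally, the undamped harmonic oscillators with frequencies in $[1,2]$ are stabilized by two real forces with explicit input profiles of any prescribed H\"older exponent below $1/2$. This is impossible with one force, and impossible with any finite number of forces if the exponent exceeds $1/2$.
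\end{abstract}

\section{Introduction}

In ensemble control, all members of a parameterized family of systems receive the same input. The open-loop theory of such families is well developed, see \cite{LiKhaneja,HelmkeSchoenlein,DirrSchoenlein} and the references there. Much less is known about feedback. Bosnich and Chen \cite{BosnichChen} single out the question of when an ensemble is feedback stabilizable as an open problem.

Finite linear ensembles are treated in \cite{Ryan,Guth}, countable ensembles of unstable scalar systems in \cite{Chen,BosnichChen}, and bilinear ensembles of Bloch equations in \cite{BPR,ChittaroGauthier}. For a continuum of linear systems the known results are mostly negative. Sch\"onlein and Wirth \cite[Theorem~3.4]{SW} show that a constant feedback with finite-dimensional range cannot make a family over a perfect parameter set exponentially stable, because it does not move the essential spectrum; see also \cite{Gibson,Chen}. They therefore turn to multiplication feedback, where each member receives its own input. For approximately controllable contraction semigroups on Hilbert spaces, Benchimol \cite{Benchimol} obtains stabilization in the weak topology. Here we keep the common input and ask for Lyapunov stability together with convergence to zero, uniformly in the parameter.

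Section~\ref{sec:prelim} derives first necessary conditions and introduces seminorms that measure the undamped part of a state. Section~\ref{sec:feedback} converts open-loop inputs into feedback, proves two obstructions, and determines the number of inputs needed. Section~\ref{sec:interval} treats harmonic oscillators and analytic families. Open questions are collected in Section~\ref{sec:conclusions}. The Appendix constructs the scalar signals from which our inputs are built.

\subsection*{Setting and Notation}

Throughout, $\p\subset\C$ is nonempty, compact and without isolated points. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. The space $C_{n,m}(\p)$ of continuous functions $\p\to\C^{n\times m}$ carries the supremum norm $\|\cdot\|$, and $X:=C_{n,1}(\p)$ is the state space. Null sets refer to Lebesgue measure. For $A\in C_{n,n}(\p)$ and $B\in C_{n,m}(\p)$, $m\ge1$, consider
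\begin{equation}\label{eq:sys}
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),\qquad \theta\in\p .
\end{equation}
Let $\A$ be the operator of multiplication by $A$ on $X$, and let $T(t)=e^{t\A}$, $t\in\R$. We identify $B$ with the operator $\C^m\to X$ that it defines.

\begin{definition}
The pair $(A,B)$ is called
\begin{enumerate}
\item[(i)] \emph{asymptotically null controllable} if for every initial state in $X$ there is an input $u\in L^1_{\rm loc}([0,\infty),\C^m)$ such that $\|x(t)\|\to0$ as $t\to\infty$;
\item[(ii)] \emph{asymptotically stabilizable} if there is a bounded, piecewise continuous ensemble feedback $\F\colon[0,\infty)\to L(X,\C^m)$ such that the evolution operators $\Phi(t,s)$ of $\dot x=(\A+B\F(t))x$ satisfy
\[
\sup_{t\ge s\ge0}\|\Phi(t,s)\|<\infty,\qquad \lim_{t\to\infty}\Phi(t,s)x=0\quad\text{for all }s\ge0,\ x\in X .
\]
\end{enumerate}
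\end{definition}

For constant $\F$, (ii) is the stability notion of \cite{Chen,BosnichChen}. The multiplicity of a frequency $\omega\in\R$ and the compact set of undamped frequencies are
\[
d(\omega):=\sum_{\theta\in\p}\dim\ker\bigl(i\omega-A(\theta)\bigr)\in\{0,1,\dots,\infty\},\qquad \Omega:=\{\omega\in\R\mid d(\omega)>0\}.
\]
Two conditions will be used repeatedly.
\begin{enumerate}
\item[(B)] The free motion is bounded: $M_0:=\sup_{t\ge0}\|T(t)\|<\infty$.
\item[(H)] For all $\omega\in\R$ and all distinct $\theta_1,\dots,\theta_k\in\p$, the Hautus matrix
\[
\bigl(\,i\omega-\operatorname{diag}(A(\theta_1),\dots,A(\theta_k)),\ \operatorname{col}(B(\theta_1),\dots,B(\theta_k))\,\bigr)
\]
has rank $kn$.
\end{enumerate}

\subsection*{Novelty and main contribution}

\textit{The number of inputs.} Our main result is Theorem~\ref{thm:main}. Given $A$, there is a $B\in C_{n,m}(\p)$ for which $(A,B)$ is asymptotically stabilizable if and only if (B) holds and
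\[
m\ \ge\ \max\bigl\{\sup d,\ 1+\operatorname{ess\,sup}d\bigr\}.
\]
The stabilizable pairs are then Baire generic in $B$. That spectral multiplicity governs the number of inputs in approximate controllability is classical \cite{Fattorini}. The new feature is that stabilization requires one spare input at almost every frequency, and that one is enough.

\medskip
\textit{The form of the feedback.} By Theorem~\ref{thm:feedback}, every asymptotically null controllable pair is stabilized by a time-varying linear feedback of arbitrarily small gain that measures one member of the family at a time. Nonlinear or dynamic controllers therefore cannot stabilize more pairs. Time variation is indispensable whenever $\Omega$ has positive measure (Theorem~\ref{thm:constant}). For finite-dimensional nonlinear systems, the passage from asymptotic controllability to feedback and the benefit of time variation are known from \cite{CLSS,Coron}.

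\medskip
\textit{Given input matrices.} Theorem~\ref{thm:osc} shows that the real oscillators
\[
\ddot q+\theta^2q=u_1+b(\theta)u_2,\quad\theta\in[1,2],\qquad b(\theta)=\sum_{k\ge1}2^{-\alpha k!}\cos\bigl(2^{k!}\theta^2\bigr),
\]
are asymptotically stabilizable for $0<\alpha<1/2$. To our knowledge, this is the first example of a linear ensemble with an interval of undamped frequencies that is stabilized in norm by finitely many common inputs. The profile $b$ is $\alpha$-H\"older, and no profiles with exponent above $1/2$ can work. For $m=1$, and for real analytic pairs over an interval, stabilizability holds exactly when (B) and (H) hold and $\Omega$ is a null set (Theorems~\ref{thm:null} and~\ref{thm:analytic}).

\medskip
\textit{Method.} If there are more inputs than modes at some frequency, then some combination of the inputs is almost invisible to those modes. A small, rapidly oscillating term in $B$ lets this combination act on the state. The input then needs a large Fourier transform, but its amplitude must be small to keep the transient bounded. A long frequency sweep meets both demands; this is the principle of pulse compression in radar \cite{Klauder}. Frequencies without a spare input are handled by an interpolation theorem of Oberlin \cite{Oberlin}.

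\section{Preliminaries}\label{sec:prelim}

\subsection{Consequences of asymptotic null controllability}

\begin{lemma}\label{lem:bounded}
Let $(A,B)$ be asymptotically null controllable. Then there is an $M$ such that every initial state $y\in X$ admits a continuous input with $x(t)\to0$ and
\[
|u(t)|\le M\|y\|,\qquad\|x(t)\|\le M\|y\|,\qquad t\ge0 .
\]
Moreover, {\rm(B)} and {\rm(H)} hold.
\end{lemma}

\begin{proof}
Consider the continuous functions $x\colon[0,\infty)\to X$ that tend to $0$ and satisfy
\begin{equation}\label{eq:traj}
x(t)-x(0)-\int_0^t\A x(s)\,ds\in\operatorname{Im}B\qquad\text{for all }t .
\end{equation}
They form a Banach space under the supremum norm, and by assumption $x\mapsto x(0)$ maps it onto $X$. By the open mapping theorem, every $y'\in X$ is the initial value of such a function with $\sup_t\|x(t)\|\le M'\|y'\|$. Put $x(t)=T(t)y'$ for $t<0$, so that \eqref{eq:traj} holds on $\R$.

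Fix a smooth probability density $\rho$ with support in $(0,\eta)$, where $\eta$ is so small that $R=\int\rho(s)T(-s)\,ds$ is invertible. Take $y'=R^{-1}y$ and $x_1=\rho*x$. Then $x_1(0)=y$, $x_1(t)\to0$ and $\dot x_1-\A x_1\in\operatorname{Im}B$. On $[0,\infty)$, both $x_1$ and $\dot x_1$ are bounded by a fixed multiple of $\|y\|$. Applying a linear right inverse of $B\colon\C^m\to\operatorname{Im}B$ to $\dot x_1-\A x_1$ gives the input.

To prove (B), fix $t\ge0$, $\theta\in\p$ and a unit vector $\xi$. Choose $\theta_k\to\theta$ with $\theta_k\ne\theta$, and $y_k\in X$ with $\|y_k\|=1$, $y_k(\theta)=\xi$ and $y_k(\theta_k)=0$. Let $x_k$ be the trajectory just constructed for $y_k$. The inputs are uniformly bounded, so the forced terms in the variation of constants formula are equicontinuous in the parameter. Hence $x_k(t,\theta)-x_k(t,\theta_k)\to e^{tA(\theta)}\xi$, and $\|T(t)\|\le2M$.

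If (H) fails, a left null vector $(\zeta_1,\dots,\zeta_k)\neq 0$ of the Hautus matrix defines a nonzero functional $\ell x=\sum_j\zeta_jx(\theta_j)$. It satisfies $\ell x(t)=e^{i\omega t}\ell x(0)$ for every input, a contradiction.
\end{proof}

\begin{remark}
Applied to a closed loop, the argument for {\rm(B)} gives $\|T(t-s)\|\le2\|\Phi(t,s)\|$. So if $\Omega\ne\emptyset$, no decay rate is uniform in the initial state, in agreement with \cite[Theorem~3.4]{SW}.
\end{remark}

\subsection{The undamped part of a state}

In this subsection we assume (B). Then all eigenvalues of $A(\theta)$ lie in the closed left half plane, and those on the imaginary axis are semisimple. The limit
\[
\Pi_\omega(\theta):=\lim_{r\downarrow0}r\bigl(r+i\omega-A(\theta)\bigr)^{-1}
\]
is the spectral projection onto $\ker(i\omega-A(\theta))$, and its norm is at most $M_0$. For $x\in X$ put
\[
J_\omega x:=\bigl(\Pi_\omega(\theta)x(\theta)\bigr)_{\theta\in\p},\qquad |x|_\omega:=\sup_{\theta\in\p}|\Pi_\omega(\theta)x(\theta)|,\qquad |x|_*:=\sup_{\omega\in\R}|x|_\omega .
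\]
We have $|x|_*\le M_0\|x\|$ and $J_\omega T(t)=e^{i\omega t}J_\omega$. In particular, these seminorms are invariant under $T(t)$ for all $t\in\R$. If $d(\omega)$ is finite, then $J_\omega X$ has dimension $d(\omega)$. Condition (H) says that $d(\omega)\le m$ and $J_\omega B\C^m=J_\omega X$ for all $\omega$.

\begin{lemma}\label{lem:semi}
Assume {\rm(B)} and let $x\in X$.
\begin{enumerate}
\item[(i)] $\limsup_{t\to\infty}\|T(t)x\|\le nM_0|x|_*$.
\item[(ii)] If $|x|_{\omega_0}<\eta$, then $|x|_\omega<M_0\eta$ for all $\omega$ near $\omega_0$.
\item[(iii)] There is an $M_1$ such that, for all $f\in L^1(0,\infty)$,
\[
\Bigl\|\int_0^\infty f(t)T(t)\,dt\Bigr\|\le M_1\sup_{\omega\in\R}\Bigl|\int_0^\infty f(t)e^{i\omega t}\,dt\Bigr| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\eps>0$. For each $\theta$ there is a time $t$ with $|e^{tA(\theta)}x(\theta)|<n|x|_*+\eps$. The inequality persists for nearby parameters, and up to the factor $M_0$ for all later times. Now use compactness of $\p$.

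(ii) Otherwise there are $\omega_k\to\omega_0$ and $\theta_k\to\theta$ with $\liminf_k|\Pi_{\omega_k}(\theta_k)x(\theta_k)|\ge M_0\eta$. For $r>0$ put $R_r=r(r+i\omega_0-A)^{-1}$. Since
\[
\Pi_{\omega_k}(\theta_k)R_r(\theta_k)=\frac{r}{r+i\omega_0-i\omega_k}\,\Pi_{\omega_k}(\theta_k),
\]
letting $k\to\infty$ gives $\eta\le|R_r(\theta)x(\theta)|$. Letting $r\to0$ gives $\eta\le|x|_{\omega_0}$, a contradiction.

(iii) By the Kreiss matrix theorem \cite{Kreiss}, (B) yields a constant $M_1$ and matrices $S_\theta$ with $|S_\theta|\,|S_\theta^{-1}|\le M_1$ such that $S_\theta e^{tA(\theta)}S_\theta^{-1}$ is a contraction for all $t\ge0$. A contraction semigroup is the compression of a unitary group \cite[Chapter~I]{NagyFoias}. The spectral theorem for that group gives the bound.
\end{proof}

The undamped part of a state can be recovered approximately from finitely many measurements.

\begin{lemma}\label{lem:Q}
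Assume {\rm(B)}. Let $\mathcal C\subset X$ be compact and $\eps>0$. There is an operator $Q=\sum_{j=1}^Ny_j\ell_j$, with $y_j\in X$ and functionals $\ell_jx=\zeta_jx(\theta_j)$, such that
\[
\ell_jy_k=\delta_{jk},\qquad\sup_{t\in\R}\|\ell_jT(t)\|<\infty,\qquad\|Qx\|\le n|x|_*\ \ (x\in X),\qquad|x-Qx|_*\le\eps\ \ (x\in\mathcal C).
\]
If $A$ is real, the functions $y_j$ and the row vectors $\zeta_j$ can be chosen real.
\end{lemma}

\begin{proof}
Put $\Pi(\theta)=\sum_\omega\Pi_\omega(\theta)$ and fix $\sigma\in\p$. We have $e^{tA(\sigma)}(1-\Pi(\sigma))\to0$, and $\mathcal C$ is bounded and equicontinuous. So there are $t\geq0$ and an open neighbourhood $V_\sigma$ of $\sigma$ such that, for all $\theta\in V_\sigma$, $x\in\mathcal C$ and $\omega\in\R$,
\[
\bigl|\Pi_\omega(\theta)\bigl(x(\theta)-\Pi(\sigma)x(\sigma)\bigr)\bigr|\le M_0\bigl|e^{tA(\theta)}\bigl(x(\theta)-\Pi(\sigma)x(\sigma)\bigr)\bigr|\le\eps .
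\]
Choose a finite subcover with distinct centres $\sigma_k$, and remove from each $V_{\sigma_k}$ the other centres. A subordinate partition of unity satisfies $\chi_k(\sigma_l)=\delta_{kl}$. The operator $Qx=\sum_k\chi_k\Pi(\sigma_k)x(\sigma_k)$ has the last two properties.

Write each $\Pi(\sigma_k)$ as a sum of products $\xi\zeta$ of biorthogonal columns and rows, real if $A$ is real. The functions $\chi_k\xi$ and the functionals $x\mapsto\zeta x(\sigma_k)$ give the required representation. Since $\zeta=\zeta\Pi(\sigma_k)$, we have $|\ell_jT(t)x|\le n|\zeta_j|\,|x|_*$.
\end{proof}

\section{Ensemble feedback for continuous families}\label{sec:feedback}

\subsection{From open-loop inputs to feedback}

We consider feedbacks of the form
\begin{equation}\label{eq:scan}
u(t)=K(t)\,x\bigl(t,\vartheta(t)\bigr),
\end{equation}
where $K(t)\in\C^{m\times n}$ is piecewise continuous and $\vartheta(t)\in\p$ is piecewise constant. The first step treats a compact set of initial states, with a transient bound that does not depend on the set.

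\begin{lemma}\label{lem:stage}
Let $(A,B)$ be asymptotically null controllable. There is an $M_2$ with the following property. For every compact $\mathcal C\subset X$ and all $\eps,\gamma>0$ there are $\tau\ge1$ and a feedback \eqref{eq:scan} on $[0,\tau]$ with $|K|\le\gamma$ such that
\[
\|\Phi(t,s)\|\le M_2\quad(0\le s\le t\le\tau),\qquad\|\Phi(\tau,0)x\|\le\eps\quad(x\in\mathcal C).
\]
If $A$ and $B$ are real, $K$ can be chosen real.
\end{lemma}

\begin{proof}
Take $Q=\sum_{j=1}^Ny_j\ell_j$ from Lemma~\ref{lem:Q} with accuracy $\eps_1=\eps/(4nM_0)$, and let $0<h<1$.

We first describe a \emph{step of type $j$} starting at time $a\ge0$. Let $\xi$ and $u_j$ be the trajectory and input of Lemma~\ref{lem:bounded} on $[a,\infty)$ with $\xi(a)=T(a)y_j$. In the real case, take their real parts. Put
\[
z(t)=\xi(t)-T(t)y_j,\qquad p(t)=1+h\,\ell_jT(-t)z(t),
\]
and apply the feedback
\[
u(t)=\frac{h}{p(t)}\,u_j(t)\,\ell_jT(-t)x(t).
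\]
It has the form \eqref{eq:scan} with $\vartheta=\theta_j$. The functions $u_j$, $z$ and $\ell_jT(-t)$ are bounded independently of $a$. So for small $h$, independently of $a$, we have $|p|\ge1/2$ and the gain is at most $\gamma$. During the step,
\begin{equation}\label{eq:step}
\Phi(t,s)=T(t-s)+\frac h{p(s)}\bigl(z(t)-T(t-s)z(s)\bigr)\ell_jT(-s).
\end{equation}
Indeed, apply the right-hand side to $x\in X$ and put $c=\ell_jT(-s)x/p(s)$. The result $x(t)$ solves \eqref{eq:sys} with input $hcu_j$. It also satisfies $\ell_jT(-t)x(t)=cp(t)$, so this input agrees with the feedback.

Fix $h$ so small that, in addition, \eqref{eq:step} has norm at most $M_0+1$ and
\[
hM_0\sum_j\|y_j\|\sup_t\|\ell_jT(t)\|\le1 .
\]
If the step ends at time $b$, then
\begin{equation}\label{eq:ideal}
\Phi(b,a)=T(b)(1-hy_j\ell_j)T(-a)+h\,\xi(b)\,\ell_jT(-a).
\end{equation}
The last term tends to zero in norm as $b\to\infty$.

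Choose $k$ with $(1-h)^k|Qx|_*\le\eps_1$ on $\mathcal C$, and run $k$ times through steps of types $1,\dots,N$. Suppose first that the last term in \eqref{eq:ideal} is omitted. By biorthogonality, any block of consecutive steps, from time $a$ to time $b$, then has the evolution operator
\[
T(b)\Bigl(1-\sum_j\bigl(1-(1-h)^{k_j}\bigr)y_j\ell_j\Bigr)T(-a)=T(b)\Bigl(1-\kappa Q-\sum_jh_jy_j\ell_j\Bigr)T(-a).
\]
Here the integers $k_j$ differ by at most one, so we may take $0\le\kappa\le1$ and $0\le h_j\le h$. Since $\|QT(-a)\|\le nM_0$, the norm is at most $M_0+nM_0^2+1$. For the block of all steps the operator is $T(b)(1-Q+(1-h)^kQ)$.

The number of steps is fixed, and the norm of each is at most $M_0+1$. We can therefore end each step so late that the true operators of all blocks are as close as we wish to the operators above. In this way we arrange that their norms are at most $M_0+nM_0^2+2$, and that $|\Phi(b,0)x|_*\le3\eps_1$ on $\mathcal C$ at the end of the last step.

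Finally, set $K=0$ and wait. By Lemma~\ref{lem:semi}(i), (B) and compactness, $\|\Phi(\tau,0)x\|\le\eps$ on $\mathcal C$ for large $\tau$. Every time interval consists of a block and at most two incomplete steps or waiting periods. Hence $M_2=(M_0+1)^2(M_0+nM_0^2+2)$ works.
\end{proof}

\begin{theorem}[Controllability implies stabilizability]\label{thm:feedback}
For $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $(A,B)$ is asymptotically null controllable.
\item[(ii)] $(A,B)$ is asymptotically stabilizable.
\item[(iii)] For every $\gamma>0$, some feedback \eqref{eq:scan} with $|K|\le\gamma$ asymptotically stabilizes $(A,B)$.
\end{enumerate}
If $A$ and $B$ are real, $K$ can be chosen real.
\end{theorem}

\begin{proof}
Only (i)$\Rightarrow$(iii) needs proof. Let $(x_j)$ be dense in $X$ and let $t_0=0$. Suppose the feedback is defined up to time $t_{k-1}$. Let $\mathcal C_k$ be the closure of the set of all states
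\[
\Phi(t_{k-1},0)x_j\quad(j\le k),\qquad\bigl(\Phi(t_{k-1},s)-T(t_{k-1}-s)\bigr)x\quad(0\le s\le t_{k-1},\ \|x\|\le1).
\]
The states of the second kind are responses to uniformly bounded inputs on a bounded interval. So $\mathcal C_k$ is compact by the Arzel\`a--Ascoli theorem. Continue the feedback on $[t_{k-1},t_k]$ by a time shift of the feedback of Lemma~\ref{lem:stage} for $\mathcal C_k$ and $\eps=1/k$.

For $s\le t_k$ this gives $\|\Phi(t_k,s)\|\le M_2M_0+1$. Hence $\|\Phi(t,s)\|\le M_2(M_2M_0+1)$ for all $t\ge s\ge0$. Since $\Phi(t_k,0)x_j\to0$ for each $j$, the uniform bound yields $\Phi(t,0)x\to0$ for all $x$. The same holds for every initial time $s$, because $\Phi(s,0)$ is invertible.
\end{proof}

\subsection{Two obstructions}

We use two classical facts, see \cite{Koosis}. The Cauchy transform of a finite complex measure on a line has finite nontangential limits almost everywhere. By Privalov's uniqueness theorem, a nonzero holomorphic function on a half plane has nontangential limit $0$ only on a null set.

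\begin{theorem}[Constant feedback]\label{thm:constant}
If a constant $\F\in L(X,\C^m)$ asymptotically stabilizes $(A,B)$, then $\Omega$ is a null set.
\end{theorem}

\begin{proof}
Conditions (B) and (H) hold by Lemma~\ref{lem:bounded}. For $\operatorname{Re}s>0$ put $\Delta(s)=1-\F(s-\A)^{-1}B$. Then
\[
(s-\A)^{-1}B=(s-\A-B\F)^{-1}B\,\Delta(s).
\]
Let $\omega\in\Omega$ and $s=r+i\omega$. By (H) there is a $v\in\C^m$ with
\[
0<|Bv|_\omega=|r(s-\A)^{-1}Bv|_\omega\le M_0\,\|r(s-\A-B\F)^{-1}B\|\,|\Delta(s)v| .
\]
As $\|e^{t(\A+B\F)}B\|\to0$, the operator norm on the right tends to $0$ with $r$. Thus $|\Delta(r+i\omega)|\to\infty$ for every $\omega\in\Omega$.

On the other hand, let $\ell\in X^*$ and $x\in X$. By Lemma~\ref{lem:semi}(iii) and the Hahn--Banach theorem in $C_0(\R)$, there is a finite measure $\mu$ with
\[
\int_0^\infty f(t)\,\ell T(t)x\,dt=\int_\R\int_0^\infty f(t)e^{i\omega t}\,dt\,d\mu(\omega),\qquad f\in L^1(0,\infty).
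\]
Taking $f(t)=e^{-st}$ shows that $\ell(s-\A)^{-1}x$ is a Cauchy transform. So $\Delta$ has finite limits almost everywhere.
\end{proof}

\begin{proposition}\label{prop:spare}
If $(A,B)$ is asymptotically null controllable, then $d(\omega)<m$ for almost every $\omega$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bounded}, (B) and (H) hold, so $d\le m$. Suppose that $N=\{d=m\}$ is not null. Choose $\omega_0\in N$, $\theta_0\in\p$ and $\xi\neq0$ with $A(\theta_0)\xi=i\omega_0\xi$. Let $D$ be an open disc centred at $i\omega_0$, so small that $\partial D$ misses the spectrum of $A(\theta_0)$ and $N'=\{\omega\in N\mid i\omega\notin D\}$ is not null.

The Riesz projection $P_D(\theta)$ of $A(\theta)$ is continuous near $\theta_0$. Put $y=\chi P_D\xi$, where $\chi$ is a continuous cutoff with small support and $\chi(\theta_0)=1$. Then $|y|_\omega=0$ on $N'$.

Steer $y$ to zero as in Lemma~\ref{lem:bounded}. The Laplace transforms satisfy $(s-\A)\tilde x(s)=y+B\tilde u(s)$ for $\operatorname{Re}s>0$. Hence
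\[
|B\tilde u(s)|_\omega=|s-i\omega|\,|\tilde x(s)|_\omega,\qquad\omega\in N'.
\]
Because $x(t)\to0$, the right-hand side tends to $0$ as $s\to i\omega$ nontangentially. By (H), $v\mapsto|Bv|_\omega$ is a norm when $d(\omega)=m$. So $\tilde u$ has nontangential limit $0$ on $iN'$, and Privalov's theorem gives $u=0$. But then $x(t,\theta_0)=e^{i\omega_0t}\xi$ does not tend to zero.
\end{proof}

\subsection{The number of inputs}

Until Theorem~\ref{thm:main} we assume (B), and we fix a compact interval $I\supset\Omega$. Call $y\in X$ \emph{$(M,\eps)$-removable for $B$} if there is a bounded input with compact support such that the trajectory from $y$ satisfies $\sup_{t\ge0}\|x(t)\|<M$, and $|x(t)|_*<\eps$ after the input has ended.

\begin{lemma}\label{lem:iterate}
Suppose there is an $M$ such that every $y$ in a dense subset of the unit sphere of $X$ is $(M,\eps)$-removable for $B$, for every $\eps>0$. Then $(A,B)$ is asymptotically null controllable.
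\end{lemma}

\begin{proof}
Given $\|x_0\|=1$, choose such a $y$ with $M_0\|x_0-y\|\le1/4$, and use its input for $\eps=1/(4nM_0)$. The trajectory from $x_0$ is bounded by $M+1$. By Lemma~\ref{lem:semi}(i), its norm is at most $1/2$ at some time $\tau\ge1$. Rescale and repeat.
\end{proof}

A \emph{pulse} is a piecewise continuous function $g\colon\R\to\C$ with compact support in $[0,\infty)$. We write
\[
\hat g(t,\omega)=\int_0^te^{-i\omega s}g(s)\,ds,\qquad\hat g(\omega)=\hat g(\infty,\omega),\qquad G(t)=\int_0^tg(s)T(t-s)\,ds .
\]
A sequence of pulses $g_k$ is \emph{admissible} if $\|g_k\|_\infty\to0$ and $|\hat g_k(t,\omega)|\le c_0$ for all $k,t,\omega$. Here $c_0$ is the absolute constant of Proposition~\ref{prop:pulses}. That proposition provides admissible sequences with $\hat g_k\to1$ uniformly on a given compact null set, and admissible sequences with $|\hat g_k|\to1$ uniformly on $I$.

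A \emph{filter} is a finite sum $v(\omega)=\sum_lv_le^{-i\omega s_l}$ with vectors $v_l$ and delays $s_l\ge0$. Scalar filters form an algebra whose closure in $C(I)$ contains $1$ and $\omega$. So filters approximate every continuous function uniformly on $I$. Put
\[
(v*g)(t)=\sum_lv_l\,g(t-s_l),\qquad B[v]=\sum_lT(-s_l)Bv_l\in X .
\]
Then $J_\omega B[v]=J_\omega Bv(\omega)$. The next lemma says that a pulse of small amplitude, sent through $v$, acts like a scalar input with input vector $B[v]$.

\begin{lemma}\label{lem:response}
Let $(g_k)$ be admissible and let $v$ be a filter. Let $r_k$ be the solution of \eqref{eq:sys} with $r_k(0)=0$ and input $v*g_k$.
\begin{enumerate}
\item[(i)] There is a $C_v$, depending only on $A$ and $v$, such that for all $t$ and $k$
\[
\|r_k(t)\|\le C_v\|B\|,\qquad\|r_k(t)-G_k(t)B[v]\|\le C_v\|B\|\,\|g_k\|_\infty .
\]
\item[(ii)] After the input has ended, $J_\omega r_k(t)=e^{i\omega t}\hat g_k(\omega)J_\omega B[v]$.
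\item[(iii)] For every $z\in X$, $\ \limsup_k\sup_t\|G_k(t)z\|\le c_0nM_0M_1|z|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:semi}(iii) gives $\|G_k(t)\|\le c_0M_1$. For $s\ge0$,
\[
\|G_k(t)-T(s)G_k(t-s)\|=\Bigl\|\int_{t-s}^tg_k(\sigma)T(t-\sigma)\,d\sigma\Bigr\|\le M_0s\|g_k\|_\infty .
\]
Now (i) and (ii) follow from $r_k(t)=\sum_lG_k(t-s_l)Bv_l$. The same estimates give
\[
\|G_k(t)z\|\le c_0M_1\|T(s)z\|+M_0s\|g_k\|_\infty\|z\|.
\]
For (iii), let $k\to\infty$ and then $s\to\infty$, using Lemma~\ref{lem:semi}(i).
\end{proof}

\begin{lemma}\label{lem:select}
Let $\eta>0$.
\begin{enumerate}
\item[(i)] Let $D\in C_{n,p}(\p)$ and let $L\subset I$ be compact. Suppose that for each $\omega\in L$ some unit vector $v$ satisfies $|Dv|_\omega<\eta$. Then there is a continuous $v\colon I\to\C^p$ with $|v|=1$ on $L$, and with $|v(\omega)|\le1$ and $|Dv(\omega)|_\omega\le2M_0\eta$ for all $\omega\in I$.
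\item[(ii)] For $q\in C(I)$ and $y\in X$ there is a $z\in X$ with $\|z\|\le n\|q\|_\infty|y|_*$ and $|z-q(\omega)y|_\omega\le\eta$ for all $\omega\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:semi}(ii), $L$ is covered by finitely many open intervals $I_j$ with unit vectors $v_j$ such that $|Dv_j|_\omega<M_0\eta$ on $I_j$. In a minimal subcover, ordered from left to right, only consecutive intervals meet. Multiply the $v_j$ successively by unimodular numbers so that $\operatorname{Re}\langle v_j,v_{j+1}\rangle\ge0$. Take continuous $\chi_j\ge0$ supported in $I_j$ whose sum is at most $1$ and equals $1$ on $L$. Then $w=\sum_j\chi_jv_j$ satisfies $|w|\ge2^{-1/2}$ on $L$. Put $v=w/\max\{|w|,1/2\}$.

(ii) Approximate $q$ by a scalar filter $q_1$ with $\max_I|q_1|\le\|q\|_\infty$. Take $z=Q\,y[q_1]$, with $Q$ from Lemma~\ref{lem:Q} for $\mathcal C=\{y[q_1]\}$.
\end{proof}

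The following proposition is the main step. It is essential that $M$ is independent of $y$ and $\eps$.

\begin{proposition}\label{prop:dense}
Assume {\rm(B)}, $d\le m$ everywhere, and $d<m$ almost everywhere. There is an $M$ such that, for all $y\in X$ with $\|y\|=1$ and all $\eps>0$, the set of $B$ for which $y$ is $(M,\eps)$-removable is open and dense in $C_{n,m}(\p)$.
\end{proposition}

\begin{proof}
Replacing $B$ by $B'$ changes a trajectory by at most $M_0\|u\|_{L^1}\|B-B'\|$ at all times. This proves openness.

Below, $C$ denotes constants depending only on $A$ and $m$. Fix $B_0$, $\rho>0$ and $0<\eps<1$. It suffices to find $B$ with $\|B-B_0\|<\rho$ for which $y$ is $(C,C\eps)$-removable.

\medskip
\emph{Step 1. There are $B_1$ with $\|B_1-B_0\|<\rho/2$ and a filter $w$ such that}
\begin{equation}\label{eq:w}
|B_1[w]-y|_*<\eps .
\end{equation}
Let $0<\eta<1/2$. Since $d\le m$, the map $J_\omega(B_0,-y)$ on $\C^{m+1}$ has a nontrivial kernel for every $\omega$. Lemma~\ref{lem:select}(i) gives a continuous map $(v,c)\colon I\to\C^m\times\C$ with
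\[
|v|^2+|c|^2=1,\qquad|B_0v(\omega)-c(\omega)y|_\omega\le\eta^2 .
\]
Extend $c/|c|$ from the closed set $\{|c|\ge\eta\}$ to a continuous unimodular function $e$ on $I$. This can be done by following a shortest arc of the circle across each interior gap and extending constantly at the ends. Put
\[
c_1=\max\{|c|,\eta\}\,e,\qquad q_j=\frac{(c_1-c)\,\overline{v^{(j)}}}{\max\{|v|^2,3/4\}},
\]
where $v^{(1)},\dots,v^{(m)}$ are the components of $v$. Where $c_1\ne c$, we have $|c_1-c|\le2\eta$ and $|v|^2>3/4$. Hence $|q_j|\le3\eta$ and $\sum_jq_jv^{(j)}=c_1-c$ on $I$.

By Lemma~\ref{lem:select}(ii) there are $z_j$ with $\|z_j\|\le C\eta$ and $|z_j-q_j(\omega)y|_\omega\le\eta^2$. For $B_1=B_0+(z_1,\dots,z_m)$ we obtain
\[
|B_1v(\omega)-c_1(\omega)y|_\omega\le(m+1)\eta^2,\qquad\omega\in I.
\]
Since $|c_1|\ge\eta$, it remains to take $\eta$ small and to approximate $v/c_1$ by a filter $w$.

\medskip
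\emph{Step 2. Frequencies without a spare input.} Fix $0<\delta<\rho/2$ with $C_w\delta\le\eps$, where $C_w$ is the constant of Lemma~\ref{lem:response}(i). Let $E$ be the closure of
\[
\{\omega\in I\mid|B_1v|_\omega\ge\eps\delta\text{ for all unit vectors }v\in\C^m\}.
\]
By Lemma~\ref{lem:semi}(ii), $J_\omega B_1$ is injective for every $\omega\in E$. Thus $d=m$ on $E$, and $E$ is a compact null set.

Take an admissible sequence with $\hat g_k\to1$ uniformly on $E$. Apply the input $u^1=-w*g_k$ to the system $(A,B_1)$ with initial state $y$. We have $|B_1[w]|_*\le M_0+1$. By Lemma~\ref{lem:response}(i) and (iii), the trajectory is bounded by $C$ for large $k$. By part (ii), the state $y_1$ at a time $t_1$ after the end of the input satisfies
\[
|y_1|_\omega=|y-\hat g_k(\omega)B_1[w]|_\omega<2\eps,\qquad\omega\in E,
\]
for large $k$. Fix such a $k$. By Lemma~\ref{lem:semi}(ii), $|y_1|_\omega<2M_0\eps$ on an open set $V\supset E$. Put $L=I\setminus V$.

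\medskip
\emph{Step 3. Frequencies with a spare input.} As $L$ is disjoint from $E$, Lemma~\ref{lem:select}(i) applies to $B_1$ with $\eta=\eps\delta$. After approximation we obtain a filter $v$ with
\[
|v|\le1\text{ on }I,\qquad|v|^2\ge1-\eps\text{ on }L,\qquad|B_1[v]|_*\le3M_0\eps\delta .
\]
Apply Lemma~\ref{lem:select}(ii) to $y_1$ and each $\overline{v^{(j)}}$. This gives the columns of a matrix $Z\in C_{n,m}(\p)$ with $\|Z\|\le C$ and
\[
\bigl|Z[v]-|v(\omega)|^2y_1\bigr|_\omega\le\eps,\qquad\omega\in I.
\]
Now take a new admissible sequence with $|\hat g_k|\to1$ uniformly on $I$, and put
\[
H_k=\int_0^\infty\overline{g_k(s)}\,T(s)\,ds .
\]
Then $\|H_k\|\le c_0M_1$ and $J_\omega H_k=\overline{\hat g_k(\omega)}J_\omega$. Let $C_1$ be a bound for $\|H_kZ\|$ depending only on $A$ and $m$. Define
\[
\beta=\delta/C_1,\qquad B=B_1+\beta H_kZ .
\]
For every $k$ we have $\|B-B_1\|\le\delta$, and hence $\|B-B_0\|<\rho$.

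Apply $u^2=-\beta^{-1}v*g_k$ to the system $(A,B)$ with initial state $y_1$. Since $H_k$ commutes with $T(t)$, Lemma~\ref{lem:response}(i) gives
\[
x(t)=T(t)y_1-G_k(t)\beta^{-1}B_1[v]-H_kG_k(t)Z[v]+o(1)
\]
as $k\to\infty$, uniformly in $t$. The states $\beta^{-1}B_1[v]$ and $Z[v]$ do not depend on $k$. They satisfy $|\beta^{-1}B_1[v]|_*\le C\eps$ and $|Z[v]|_*\le C$. So Lemma~\ref{lem:response}(iii) shows that $\sup_t\|x(t)\|\le C$ for large $k$. After the input has ended, part (ii) gives, for $\omega\in I$,
\begin{align*}
|x(t)|_\omega&=\bigl|y_1-\hat g_k(\omega)\beta^{-1}B_1[v]-|\hat g_k(\omega)|^2Z[v]\bigr|_\omega\\
&\le\bigl|1-|\hat g_k(\omega)|^2|v(\omega)|^2\bigr|\,|y_1|_\omega+C\eps .
\end{align*}
On $L$, the first factor is at most $2\eps$ for large $k$. On $I\cap V$, the second factor is at most $2M_0\eps$. Both factors are bounded by $C$. Therefore $|x(t)|_*\le C\eps$ for large $k$. Fix such a $k$, and with it $B$.

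Finally, apply to $(A,B)$ the input $u^1$ followed, from time $t_1$, by $u^2$. The input $u^1$ was designed for $B_1$. By Lemma~\ref{lem:response}(i) applied to $B-B_1$, its response changes by at most $C_w\delta\le\eps$ at all times. Thus $y$ is $(C,C\eps)$-removable for $B$.
\end{proof}

\begin{theorem}[Number of inputs needed for stabilization]\label{thm:main}
Let $\p$ be nonempty, compact and without isolated points. For $A\in C_{n,n}(\p)$ and $m\ge1$ the following are equivalent.
\begin{enumerate}
\item[(i)] $(A,B)$ is asymptotically stabilizable for some $B\in C_{n,m}(\p)$.
\item[(ii)] $(A,B)$ is asymptotically stabilizable for all $B$ in a dense $G_\delta$ subset of $C_{n,m}(\p)$.
\item[(iii)] Condition {\rm(B)} holds, $d(\omega)\le m$ for all $\omega\in\R$, and $d(\omega)<m$ for almost all $\omega\in\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Lemma~\ref{lem:bounded} and Proposition~\ref{prop:spare} show that (i) implies (iii). Assume (iii). Intersect the sets of Proposition~\ref{prop:dense} over $\eps=1,\frac12,\frac13,\dots$ and over all $y$ in a countable dense subset of the unit sphere. By Baire's theorem, the intersection is a dense $G_\delta$ set. Lemma~\ref{lem:iterate} and Theorem~\ref{thm:feedback} apply to each of its elements.
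\end{proof}

When $\Omega$ is null, no perturbation of $B$ is needed.

\begin{theorem}\label{thm:null}
If {\rm(B)} and {\rm(H)} hold and $\Omega$ is a null set, then $(A,B)$ is asymptotically stabilizable. For $m=1$ these three conditions are also necessary.
\end{theorem}

\begin{proof}
Let $\|y\|=1$ and $0<\eps<1$. By (H), for each $\omega_0\in I$ there is a $w_0\in\C^m$ with $|Bw_0-y|_{\omega_0}=0$. By Lemma~\ref{lem:semi}(ii), $|Bw_0-y|_\omega<\eps/2$ near $\omega_0$. A partition of unity and approximation by a filter give \eqref{eq:w} with $B_1=B$. The input $u^1$ of Step~2, constructed for the null set $\Omega$ in place of $E$, shows that $y$ is $(C,C\eps)$-removable. Now use Lemma~\ref{lem:iterate} and Theorem~\ref{thm:feedback}. Necessity for $m=1$ follows from Lemma~\ref{lem:bounded} and Proposition~\ref{prop:spare}.
\end{proof}

\section{Intervals as Parameter Spaces}\label{sec:interval}

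A generic continuous input matrix is very irregular. We now examine how much irregularity is needed.

\begin{lemma}\label{lem:holder}
Let $\p\subset\R$ be a compact interval, and let $b\colon\p\to\C^{1\times m}$ be H\"older continuous with exponent $\alpha>1/2$. Then $\dot z=i\theta z+b(\theta)u$ is not asymptotically null controllable.
\end{lemma}

\begin{proof}
Take a smooth $\psi$ supported in the interior of $\p$ with $\int\psi=1$. Put $\beta(t)=\int e^{-i\theta t}\psi(\theta)b(\theta)\,d\theta$. By Bernstein's theorem $\beta$ is integrable: $\psi b$ lies in $H^s(\R)$ for some $s>1/2$, and the Cauchy--Schwarz inequality applies. For the initial state $e^{i\theta\tau}$ we have
\[
\int\psi(\theta)e^{-i\theta(t+\tau)}z(t,\theta)\,d\theta=1+\int_0^t\beta(s+\tau)u(s)\,ds .
\]
The inputs of Lemma~\ref{lem:bounded} would give $1\le M\int_\tau^\infty|\beta|$ for all $\tau$, which is impossible.
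\end{proof}

Consider the harmonic oscillators
\begin{equation}\label{eq:osc}
\ddot q+\theta^2q=\sum_{j=1}^mb_j(\theta)u_j(t),\qquad\theta\in\p=[1,2],
\end{equation}
with state $(\dot q,\theta q)$ and continuous profiles $b_j$. Condition (B) holds. We have $d(\omega)=1$ for $1\le|\omega|\le2$, and $d(\omega)=0$ otherwise.

\begin{theorem}[Harmonic oscillators]\label{thm:osc}
\leavevmode
\begin{enumerate}
\item[(i)] System \eqref{eq:osc} is not asymptotically null controllable if $m=1$, or if all $b_j$ are H\"older continuous with an exponent larger than $1/2$. It is never asymptotically stabilized by a constant ensemble feedback.
\item[(ii)] Let $m=2$, $0<\alpha<1/2$, $\tau_k=2^{k!}$, and
\[
b_1(\theta)=1,\qquad b_2(\theta)=b(\theta):=\sum_{k\ge1}\tau_k^{-\alpha}\cos(\tau_k\theta^2).
\]
Then $b$ is H\"older continuous with exponent $\alpha$, and \eqref{eq:osc} is asymptotically stabilized by a real feedback \eqref{eq:scan} of arbitrarily small gain.
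\end{enumerate}
\end{theorem}

\begin{proof}
The variable $z=\dot q+i\theta q$ satisfies $\dot z=i\theta z+\sum_jb_ju_j$. So (i) follows from Proposition~\ref{prop:spare}, Lemma~\ref{lem:holder} and Theorem~\ref{thm:constant}.

(ii) The $\tau_k$ are distinct powers of two, so
\[
|b(\theta)-b(\theta')|\le\sum_k\tau_k^{-\alpha}\min\{2,4\tau_k|\theta-\theta'|\}\le C_\alpha|\theta-\theta'|^\alpha .
\]
Real states correspond isometrically to complex functions $z$. By linearity and Theorem~\ref{thm:feedback}, it suffices to steer every such $z$ to zero with real inputs.

Let $f\in C^2(\R)$ be supported in $[1/2,5/2]$, and write $f(\omega)=\int e^{-i\omega r}\nu(r)\,dr$. Plancherel's theorem and the Cauchy--Schwarz inequality give $\int(1+|r|)|\nu(r)|\,dr\le C\|f\|_{C^2}$. For a pulse $g$, the function $\hat g(\cdot,\omega)$ is Lipschitz with constant $\|g\|_\infty$. Hence, uniformly in $t$ and $\omega$,
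\begin{align*}
\int_0^te^{-i\omega s}(\nu*g)(s)\,ds&=\int e^{-i\omega r}\nu(r)\bigl(\hat g(t-r,\omega)-\hat g(-r,\omega)\bigr)\,dr\\
&=f(\omega)\hat g(t,\omega)+O\bigl(\|f\|_{C^2}\|g\|_\infty\bigr).
\end{align*}
Use this for $\omega=\pm\theta$, and note that $f(-\theta)=0$. The real signal $S(f,g)=2\operatorname{Re}(\nu*g)$ then satisfies
\begin{equation}\label{eq:S}
\int_0^te^{-i\theta s}S(f,g)(s)\,ds=f(\theta)\hat g(t,\theta)+O\bigl(\|f\|_{C^2}\|g\|_\infty\bigr),\qquad\theta\in[1,2].
\end{equation}

Let $z(0)=y$ be of class $C^2$ with $\|y\|=1$. Extend $y$ to a $C^2$ function supported in $[1/2,5/2]$. Let $b_{<k}$ be the sum of the first $k-1$ terms of $b$, so that $\|b_{<k}y\|_{C^2}=O(\tau_{k-1}^2)$. With the sweeps $g_\tau$ of \eqref{eq:chirp} for $R=3$, apply on $[0,12\tau_k]$ the inputs
\[
u_1=2\tau_k^\alpha S(b_{<k}y,g_{\tau_k})+S(y,g_{2\tau_k}),\qquad u_2=-2\tau_k^\alpha S(y,g_{\tau_k}).
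\]
The errors from \eqref{eq:S} add up to
\[
O\bigl(\tau_k^{\alpha-1/2}\tau_{k-1}^2\bigr)=O\bigl(\tau_{k-1}^{\,2-k(1/2-\alpha)}\bigr)=o(1),\qquad k\to\infty .
\]
Moreover, $\tau_k^\alpha(b-b_{<k})=\cos(\tau_k\theta^2)+o(1)$. Therefore, uniformly in $t\in[0,12\tau_k]$ and $\theta\in[1,2]$,
\[
e^{-i\theta t}z(t,\theta)=y(\theta)\bigl[1-2\cos(\tau_k\theta^2)\,\hat g_{\tau_k}(t,\theta)+\hat g_{2\tau_k}(t,\theta)\bigr]+o(1).
\]
The bracket is bounded by $1+3c_0$. At $t=12\tau_k$ both sweeps have ended, and by \eqref{eq:chirplimit} the bracket equals
\[
1-2\cos(\tau_k\theta^2)e^{-i\tau_k\theta^2}+e^{-2i\tau_k\theta^2}+o(1)=o(1).
\]
Thus $y$ is $(2+3c_0,\eps)$-removable by real inputs for every $\eps>0$. Such $y$ are dense in the unit sphere, and the iteration in Lemma~\ref{lem:iterate} keeps the inputs real. This proves (ii).
\end{proof}

\begin{remark}
For $m=1$ and $b_1=1$, system \eqref{eq:osc} is uniformly ensemble reachable by \cite[Proposition~6.1]{SW}. Every state can thus be steered arbitrarily close to zero, although some states cannot be made to converge to zero.
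\end{remark}

For analytic families, spare inputs do not help.

\begin{theorem}[Analytic families]\label{thm:analytic}
Let $\p\subset\R$ be a compact interval, and let $A$ and $B$ be real analytic near $\p$. Then $(A,B)$ is asymptotically stabilizable if and only if {\rm(B)} and {\rm(H)} hold and $\Omega$ is a null set.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bounded} and Theorem~\ref{thm:null}, it suffices to show that $\Omega$ is countable for a stabilizable pair. Outside a finite set of parameters, the eigenvalues and spectral projections of $A$ are locally analytic \cite[Chapter~II, \S1]{Kato}. If $\Omega$ is uncountable, one of countably many local eigenvalue branches takes uncountably many imaginary values. This branch is then purely imaginary and nonconstant.

On a suitable compact subinterval, the branch equals $i\omega(\theta)$ with $\omega'\ne0$, and some row $\zeta(\theta)$ of its spectral projection does not vanish. By (B), $\zeta(\theta)$ is a left eigenvector. So $z=\zeta x$ satisfies $\dot z=i\omega z+\zeta Bu$, and every continuous initial value for $z$ occurs. With $\omega$ as the new parameter, this contradicts Lemma~\ref{lem:holder}.
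\end{proof}

\section{Conclusions}\label{sec:conclusions}

Over a compact parameter set without isolated points, common inputs cannot bound an unbounded free motion and cannot create exponential decay. They can, however, damp a whole continuum of undamped modes in the supremum norm. For a bounded free motion, the least number of inputs that achieves this with a suitable continuous complex input matrix is $\max\{\sup d,1+\operatorname{ess\,sup}d\}$. If the undamped frequencies have positive measure, linear ensemble feedback has to vary in time. For the oscillators \eqref{eq:osc}, the critical H\"older exponent of the input profiles is $1/2$.

We have not decided the case of exponent exactly $1/2$. We also have no general test for a given nonanalytic multi-input pair when $\Omega$ has positive measure. Finally, it remains open which pairs with a null set $\Omega$ can be stabilized by a constant feedback.

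\section{Appendix}

Let $U$ be the Banach space of power series that converge uniformly on the closed unit disc, normed by the supremum of the uniform norms of their partial sums. Oberlin's theorem \cite{Oberlin} states that every continuous function on a closed null subset of the unit circle is the restriction of an element of $U$.

\begin{proposition}\label{prop:pulses}
There is an absolute constant $c_0$ for which the following statements hold.
\begin{enumerate}
\item[(i)] For every compact null set $E\subset\R$ there is an admissible sequence with $\hat g_k\to1$ uniformly on $E$.
\item[(ii)] For $R,\tau>0$ define the sweep
\begin{equation}\label{eq:chirp}
g_\tau(t)=\frac{e^{-i\pi/4}}{\sqrt{4\pi\tau}}\,e^{it^2/(4\tau)}\quad(0\le t\le2R\tau),\qquad g_\tau(t)=0\quad\text{otherwise}.
\end{equation}
Then $|\hat g_\tau(t,\omega)|\le c_0$ for all $t$ and $\omega$, and
\begin{equation}\label{eq:chirplimit}
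e^{i\tau\omega^2}\hat g_\tau(\omega)\to1\quad(\tau\to\infty),\quad\text{locally uniformly in }\omega\in(0,R).
\end{equation}
\item[(iii)] For every compact interval $I$ there is an admissible sequence with $|\hat g_k|\to1$ uniformly on $I$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For a closed null subset $\Gamma$ of the circle, let $c(\Gamma)$ be the infimum of all $c$ such that every $f\in C(\Gamma)$ has an extension in $U$ of norm at most $c\|f\|_\infty$. It is finite by Oberlin's theorem and the open mapping theorem. It is monotone in $\Gamma$ by Tietze's theorem.

There are $c_1$ and $0<\delta\le1$ such that $c(\Gamma)<c_1$ whenever $\Gamma\subset\{e^{it}\mid|t|\le\delta\}$. Otherwise we could choose $\Gamma_k$ in the arc $|t|\le1/k$ with $c(\Gamma_k)\ge k$, and the closed null set $\{1\}\cup\bigcup_k\Gamma_k$ would have an infinite constant.

Choose $h>0$ with $h|\omega|\le\delta$ on $E$, and put $\kappa(\omega)=h^{-1}\int_0^he^{-i\omega s}\,ds$. Then $|\kappa|\le1$ on $\R$ and $|\kappa|\ge1/2$ on $E$. Let $a\ge0$ and $k\ge1$. Truncating an extension in $U$ gives a polynomial $p(z)=\sum_jp_jz^j$ with
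\[
\|p\|_U\le2c_1,\qquad\bigl|p(e^{-ih\omega})-e^{ia\omega}/\kappa(\omega)\bigr|\le1/k\quad(\omega\in E).
\]
Let $g=p_j/h$ on $[a+jh,a+(j+1)h)$ and $g=0$ elsewhere. Then $\hat g(\omega)=e^{-ia\omega}\kappa(\omega)p(e^{-ih\omega})$, so $|\hat g-1|\le1/k$ on $E$. Since $|p_j|\le2c_1$, we also have $\|g\|_\infty\le2c_1/h$ and $|\hat g(t,\omega)|\le4c_1$ for all $t,\omega$.

As $a$ is arbitrary, we can choose $k$ such pulses with disjoint supports. Their average $g_k$ obeys the same estimates on the transforms, and $\|g_k\|_\infty\le2c_1/(hk)$.

(ii) Completing the square gives, for $0\le t\le2R\tau$,
\[
\hat g_\tau(t,\omega)=e^{-i\tau\omega^2}\,\frac{e^{-i\pi/4}}{\sqrt\pi}\int_{-\sqrt\tau\,\omega}^{(t-2\tau\omega)/(2\sqrt\tau)}e^{ir^2}\,dr .
\]
Fresnel integrals are bounded uniformly in their endpoints, and $\int_\R e^{ir^2}dr=\sqrt\pi\,e^{i\pi/4}$. At $t=2R\tau$ the upper endpoint is $\sqrt\tau(R-\omega)$. Both claims follow.

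(iii) Choose $\omega_0$ and $R$ with $I\subset(\omega_0,\omega_0+R)$, and take the pulses $e^{i\omega_0t}g_\tau(t)$ for $\tau=1,2,\dots$.
\end{proof}

\end{document}
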